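\documentclass[a4paper,1p,oneside,onecolumn,preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\def\reals{\mathbb{R}}
\def\w{\bm{w}}
\def\y{\bm{y}}
\def\ub{\bm{u}}
\def\vb{\bm{v}}
\def\J{\bm{J}}
\def\I{\bm{I}}
\def\M{\bm{M}}
\def\U{\bm{U}}
\def\Pb{\bm{P}}
\def\xib{\bm{\xi}}
\def\varphib{\bm{\varphi}}
\def\psib{\bm{\psi}}
\def\iotab{\bm{\iota}}
\def\bigO{\mathcal{O}}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\begin{frontmatter}
\title{A Sharp Convergence Analysis of First-Order Methods in Finding Quantum Signal Processing Phase Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum signal processing~(QSP) encodes a polynomial $f$ of degree $d$ in $d+1$ phase factors, which are commonly computed by iterating from one fixed initial guess.
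In experiments, these iterations converge linearly at a rate independent of $d$ whenever $\|f\|_\infty$ is below a constant.
However, the known guarantees require either $\|f\|_\infty=\bigO(1/d)$, or an $\ell_1$ bound on the Chebyshev coefficients that amounts to $\|f\|_\infty=\bigO(1/\sqrt d)$ in the worst case.
We show that the true threshold for degree-independent linear convergence in the sup norm is $\Theta(1/\log d)$.
Treating the QSP product as a deep linear ResNet at zero initialization, we first analyze its residual dynamics and prove that gradient descent, Nesterov's accelerated gradient method and the fixed-point iteration converge at such a rate when $\|f\|_\infty\le c/\log d$.
We then prove that this order is optimal for every first-order method with bounded step coefficients.
Furthermore, no constant bound on $\|f\|_\infty$, however small, bounds the number of fixed-point iterations needed to reach a given accuracy, or makes the loss convex between the initial guess and the maximal solution.
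\end{abstract}
\begin{keyword}
Quantum signal processing \sep Deep linear ResNet \sep Residual dynamics \sep First-order methods
\end{keyword}
\end{frontmatter}

\section{Introduction}
Quantum signal processing~(QSP)~\cite{LC17,GSLW19} underlies quantum algorithms for Hamiltonian simulation, linear systems and eigenvalue filtering.
It realizes a polynomial $f$ of degree $d$ through a product of $2\times2$ unitary matrices, whose $d+1$ rotation angles, the phase factors, must be computed classically.
A popular approach imposes a symmetry on the angles and iterates from a fixed initial guess, either by minimizing a square loss~\cite{DMWL21} or by the fixed-point iteration~(FPI)~\cite{DLNW24}.
When $\|f\|_\infty$ is at most a constant such as $1/2$, the observed number of iterations hardly depends on $d$~\cite{DMWL21,DLNW24,NY24}.

The loss is non-convex, and the theory of this behavior is limited.
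Wang \textit{et al.}~\cite{WDL22} proved local strong convexity, and convergence of a projected gradient method, for $\|f\|_\infty=\bigO(1/d)$.
Dong \textit{et al.}~\cite{DLNW24} proved that FPI converges at a degree-independent rate if the Chebyshev coefficients $\bm c$ of $f$ satisfy $\sum_j|c_j|\le0.861$.
This sum can be of order $\sqrt d\,\|f\|_\infty$, so in terms of the sup norm their result covers $\|f\|_\infty=\bigO(1/\sqrt d)$.
The sup norm is the quantity that QSP constrains, and shrinking it lowers the success probability of the quantum algorithm.
These works leave open how large $\|f\|_\infty$ may be, and in particular whether a constant suffices, as the experiments suggest.

In this work, we answer the question for degree-independent linear convergence of the uniform error.
Our starting point is the analysis of Nesterov's accelerated gradient~(NAG) method for deep linear ResNets by Liu \textit{et al.}~\cite{LTP22}.
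They write the residual as a linear system frozen at the zero initialization, treat the high-order terms of the matrix product as a perturbation, and control the residual and the parameters in one induction.
A QSP product is a deep linear ResNet of width two, and its standard initial guess is the zero initialization.
In~\cite{LTP22}, the high-order terms are bounded one at a time, which confines each of $L$ layers to a radius $\bigO(1/L)$.
We keep their scheme but sum all terms of a given order before estimating, so that each order costs a logarithm of the depth.
Our results are the following.
\begin{enumerate}
\item If $\|f\|_\infty\le c/\log d$, then gradient descent~(GD), NAG and FPI converge linearly in the sup norm at rates independent of $d$. The loss is strongly convex on a convex set containing the initial guess and the solution (Theorems~\ref{thm:nag} and~\ref{thm:gd}).
\item The order $1/\log d$ is optimal. For any $T$, on a polynomial approximation of a step function of height $\bigO(1/\log d)$, no first-order method with bounded step coefficients halves the error in $T$ iterations (Theorem~\ref{thm:sharp}).
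\item Constant bounds fail in stronger ways. There are targets of arbitrarily small sup norm on which arbitrarily many iterates of FPI or unit-step GD have error close to $1$ (Theorem~\ref{thm:large}). Convexity between the initial guess and the solution fails at $\|f\|_\infty=\bigO(1/\sqrt{\log d})$ (Theorem~\ref{thm:barrier}).
\end{enumerate}
We know of no earlier guarantee for these methods that covers every target of inverse polylogarithmic sup norm, and of no earlier obstruction at small sup norm.

\section{Related works}
\subsection{Phase factor finding}
Early algorithms were based on polynomial root finding~\cite{GSLW19,H19}.
Alexis \textit{et al.}~\cite{AMT24} identified QSP with the nonlinear Fourier transform on $SU(2)$.
This led to direct algorithms that are provably stable when $\|f\|_\infty$ is bounded away from $1$~\cite{ALMTW24,NSYL25}.
Those results construct the solution, but do not describe the trajectories of the iterative methods.
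On the iterative side, Newton's method was studied in~\cite{DLNW24b}, and a fast implementation of FPI was given in~\cite{NY24}.
Recent works on learning with QSP consider random initialization at large depth~\cite{WL26}, and the dependence of the conditioning on the solution branch~\cite{P26}.

Our estimates borrow from harmonic analysis.
Removing an ordering constraint at the price of a logarithm is a classical device, which we implement with Landau's kernel~\cite{L13}.
Muscalu \textit{et al.}~\cite{MTT03} showed that multilinear terms of the scattering expansion can diverge logarithmically.
The pulse train behind Theorem~\ref{thm:barrier} is modeled on their example.

\subsection{Deep linear networks}
Du and Hu~\cite{DH19} proved global convergence of GD for wide linear networks, and Zou \textit{et al.}~\cite{ZLG20} treated linear ResNets at zero initialization.
Wang \textit{et al.}~\cite{WLA21} analyzed the heavy-ball method through a perturbed two-step recursion for the residual, and Liu \textit{et al.}~\cite{LTP22} developed the corresponding analysis of NAG.
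In these works, a large width keeps the perturbation small.
In QSP the width is fixed and the unknowns are exactly as many as the equations, so the smallness has to come from cancellation between layers.

\section{Preliminaries}
\subsection{Notations}
Let $I_d=\{-d,-d+2,\dots,d\}$.
We identify a finitely supported sequence $\ub$ with the function $\ub(\theta)=\sum_nu_ne^{in\theta}$.
Integrals over the circle use the uniform probability measure, and $\|\ub\|_q$ is the $L^q$ norm \emph{of this function}.
Thus $\|\ub\|_2$ is the Euclidean norm of the sequence.
We write $\|\ub\|_A=\sum_n|u_n|$, which is submultiplicative for products of functions, and $\langle\ub,\vb\rangle=\sum_nu_nv_n$.
A sequence is symmetric if $u_{-n}=u_n$.
The Pauli matrices are $\sigma_x$ and $\sigma_z$.

\subsection{Problem Setup}
A target is a real polynomial $f$ of degree at most $d\geq1$ with the parity of $d$, and $\|f\|_\infty$ is its maximum modulus on $[-1,1]$.
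For symmetric phase factors $\w\in\reals^{I_d}$, QSP produces the polynomial
\[
f_{\w}(\cos\theta)=\im\big[e^{iw_{-d}\sigma_z}e^{i\theta\sigma_x}e^{iw_{-d+2}\sigma_z}\cdots e^{i\theta\sigma_x}e^{iw_d\sigma_z}\big]_{11}.
\]
We use the equivalent form of~\cite{AMT24}, with $n$ increasing from left to right:
\begin{equation}\label{eq:model}
\U(\w)=\prod_{n\in I_d}e^{w_n\Pb_n}=\begin{bmatrix}a&b\\-\bar b&\bar a\end{bmatrix},
\qquad
\Pb_n=\begin{bmatrix}0&e^{in\theta}\\-e^{-in\theta}&0\end{bmatrix}.
\end{equation}
Each layer is the identity plus a term that vanishes at $w_n=0$, as in a linear ResNet.
Let $F(\w)\in\reals^{I_d}$ be the coefficient sequence of $b$, and let $\J(\w)$ be the Jacobian of $F$ on $\reals^{I_d}$.
For symmetric $\w$, we have $b(\theta)=f_{\w}(\cos\theta)$ by Lemma~\ref{lem:dict}.
With $\y(\theta)=f(\cos\theta)$, the loss is
\[
\ell(\w)=\tfrac12\|F(\w)-\y\|_2^2,\qquad \nabla\ell(\w)=\J(\w)^\top(F(\w)-\y).
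\]
By Gauss--Chebyshev quadrature, $2\ell$ is the mean square error at the nodes used in~\cite{DMWL21,WDL22}.
A solution of $F(\w)=\y$ is \emph{maximal} if all $|w_n|<\pi/2$ and $a$, as a polynomial in $e^{-2i\theta}$, has no zero in the closed unit disc~\cite{WDL22,ALMTW24}.

All methods start from $\w_0=\bm0$.
This corresponds to the guess $(\pi/4,0,\dots,0,\pi/4)$ in the convention that uses the real part.
Denote the residual by $\xib_t=F(\w_t)-\y$, so that $\|\xib_t\|_\infty=\|f_{\w_t}-f\|_\infty$ and $\|\xib_0\|_\infty=\|f\|_\infty$.
\begin{itemize}
\item \textbf{NAG and GD:} with $\w_{-1}=\w_0$ and $\M_{-1}=\bm0$,
\begin{equation}\label{eq:nag}
\M_t=\beta\M_{t-1}-\eta(1+\beta)\nabla\ell(\w_t)+\eta\beta\nabla\ell(\w_{t-1}),\quad \w_{t+1}=\w_t+\M_t.
\end{equation}
GD is the case $\beta=0$.
\item \textbf{FPI:} $\w_{t+1}=\w_t-\xib_t$.
\end{itemize}
These updates preserve symmetry, again by Lemma~\ref{lem:dict}.

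\section{Theoretical results}
The argument has three steps.
\begin{enumerate}
\item Since $\J(\bm0)=\I$, the residual obeys a linear recursion with scalar coefficients and a perturbation. Such a recursion is stable in any norm, so we are free to use the sup norm.
\item We bound the order-$k$ part of~\eqref{eq:model} by $\bigO(\log d)^{k-1}\|\w\|_\infty^k$. An induction on the residual and on $\|\w_t\|_\infty$ then gives convergence.
\item For the converse, we spread the angles evenly over all logarithmic scales. As $d\to\infty$, each iterate is described by a differential equation on a sphere, where the failure can be exhibited.
\end{enumerate}

\subsection{Convergence below the threshold}
The first lemma adapts the residual dynamics of~\cite{LTP22}.

\begin{lemma}\label{lem:dyn}
Let $\psib_t=F(\w_{t+1})-F(\w_t)-\M_t$ and $\iotab_t=(\J(\w_t)^\top-\I)\xib_t$. The iterates of NAG satisfy
\[
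\begin{bmatrix}\xib_{t+1}\\ \xib_t\end{bmatrix}
=\begin{bmatrix}(1+\beta)(1-\eta)\I&-\beta(1-\eta)\I\\ \I&\bm0\end{bmatrix}
\begin{bmatrix}\xib_t\\ \xib_{t-1}\end{bmatrix}
+\begin{bmatrix}\varphib_t\\ \bm0\end{bmatrix},
\]
where $\varphib_t=\psib_t-\beta\psib_{t-1}-\eta(1+\beta)\iotab_t+\eta\beta\iotab_{t-1}$.
\end{lemma}

The perturbation measures the nonlinearity of $F$. The depth enters its bound only through
\[
\lambda=\frac43+\frac{\ln(2d)}{\pi}.
\]

\begin{lemma}\label{lem:key}
Suppose $r=\lambda\|\w\|_\infty\le1/5$. For all $\ub,\vb\in\reals^{I_d}$ and $1\le q\le\infty$,
\begin{align*}
\|F(\w)-\w\|_\infty&\le\tfrac{25}{24}r^2\|\w\|_\infty,&
\|(\J(\w)-\I)\ub\|_q&\le3.25\,r^2\|\ub\|_q,\\
\|(\J(\w)^\top-\I)\vb\|_\infty&\le7.5\,r^2\|\vb\|_\infty,&
|\langle\vb,D^2F(\w)[\ub,\ub]\rangle|&\le7r\lambda\|\vb\|_\infty\|\ub\|_2^2.
\end{align*}
\end{lemma}

These estimates provide the inductive step.

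\begin{lemma}\label{lem:step}
In the setting of Theorem~\ref{thm:nag}, suppose that for all $0\le s\le t$ we have (i) $\|\xib_s\|_\infty\le4\chi^2\vartheta^s\|f\|_\infty$ and (ii) $\|\w_s\|_\infty\le R=1/(30\chi\lambda)$. Then
\[
\|\w_{t+1}\|_\infty\le R,\qquad
\|\varphib_t\|_\infty\le\frac{11}{120\chi^2}\max\{\|\xib_t\|_\infty,\|\xib_{t-1}\|_\infty\}.
\]
\end{lemma}

\begin{theorem}\label{thm:nag}
Let $0<\eta\le1$ and $0\le\beta<1$. Let $\rho<1$ be the largest modulus of a root of $x^2-(1+\beta)(1-\eta)x+\beta(1-\eta)$, and put $\vartheta=\frac{1+\rho}2$ and $\chi=\frac{1+\rho}{1-\rho}$.
If $\|f\|_\infty\le1/(800\chi^3\lambda)$, then NAG satisfies
\[
\|\xib_t\|_\infty\le4\chi^2\vartheta^t\|f\|_\infty\qquad\text{for all }t\ge0.
\]
\end{theorem}

For the two basic iterations we obtain better constants, together with a description of the landscape.

\begin{theorem}\label{thm:gd}
Suppose $\|f\|_\infty\le1/(6\lambda)$, and let $\mathcal D$ be the set of symmetric $\w$ with $\|\w\|_\infty\le1/(5\lambda)$.
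Then $\frac15\I\preceq\nabla^2\ell\preceq2\I$ on $\mathcal D$, and $\mathcal D$ contains exactly one solution $\w^*$, which is maximal.
FPI and GD with $\eta=1$ stay in $\mathcal D$ and converge to $\w^*$, with $\|\xib_t\|_\infty\le7^{-t}\|f\|_\infty$ and $\|\xib_t\|_\infty\le2^{-t}\|f\|_\infty$, respectively.
\end{theorem}

\begin{table}[t]
\caption{Bounds on $\|f\|_\infty$ under which every target of degree $d$ is found at a degree-independent linear rate from the standard initial guess.}
\label{tab}
\centering
\renewcommand\arraystretch{1.3}
\small
\begin{tabular}{|c|c|c|}
\hline
\textbf{Method}&Bound on $\|f\|_\infty$&Type\\ \hline
Projected GD~\cite{WDL22}&$c/d$&sufficient\\ \hline
FPI~\cite{DLNW24}&$c/\sqrt d$&sufficient\\ \hline
GD, NAG, FPI (Theorems~\ref{thm:nag},~\ref{thm:gd})&$c/\log d$&sufficient\\ \hline
Bounded step coefficients (Theorem~\ref{thm:sharp})&$C/\log d$&necessary (uniform error)\\ \hline
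\end{tabular}
\end{table}

\noindent\textbf{Remarks}.
Table~\ref{tab} compares the guarantees.
At $d=10^4$, Theorem~\ref{thm:gd} covers every target with $\|f\|_\infty\le0.037$, and at $d=10^8$ it still covers $\|f\|_\infty\le0.022$.
No projection is needed.
The $\ell_1$ condition of~\cite{DLNW24} remains better for those particular targets whose coefficient sum is comparable to their sup norm.

\subsection{Failure above the threshold}
In this subsection $d=2N$ is even.
We index sequences by $m=n/2\in\{-N,\dots,N\}$ and regard them as Laurent polynomials in $z=e^{2i\theta}$.
Fix $K>0$ and put $\eps=K/\ln N$.
For $\alpha\in\reals$ and a profile $\mu\in C^1([0,K];\mathbb C)$, define the symmetric sequence $[\alpha,\mu]$ by
\[
[\alpha,\mu]_0=\alpha,\qquad[\alpha,\mu]_{\pm m}=\frac\eps m\re\big(i^{-m}\mu(\eps\ln m)\big)\quad(1\le m\le N).
\]
This family is asymptotically closed under both $F$ and $\J^\top$.

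\begin{lemma}\label{lem:limit}
Fix $\alpha,\gamma\in\reals$ and profiles $\mu,\nu$. Let $e(x)=\gamma+\re\int_0^x\nu$, and let $(a(x),b(x))\in\mathbb C\times\reals$ solve
\begin{equation}\label{eq:ode}
a'=-\bar\mu b,\qquad b'=\re(\mu a),\qquad(a(0),b(0))=(\cos\alpha,\sin\alpha).
\end{equation}
As $N\to\infty$, with errors measured in $\|\cdot\|_A$,
\begin{align}
F([\alpha,\mu])&=[\sin\alpha,\ \mu a]+o(1),\label{eq:limF}\\
\J([\alpha,\mu])^\top[\gamma,\nu]&=[\gamma\cos\alpha,\ \nu\bar a-2\mu be]+o(1).\label{eq:limJ}
\end{align}
Moreover, $\|[\gamma,\nu]\|_\infty\to\max_{[0,K]}|e|$, and for $x\in[0,K]$ the Fej\'er mean of $[\gamma,\nu]$ of order $\lceil\exp(x/\eps)\rceil$ at $z=i$ tends to $e(x)$.
\end{lemma}

The imaginary part of a profile is invisible in the sup norm, yet it rotates the state in~\eqref{eq:ode}.
The next two theorems exploit this.

\begin{theorem}\label{thm:sharp}
For every $T\ge1$ and $H>0$ there is $K>0$ such that the following holds for all sufficiently large $d=2N$.
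With $\eps=K/\ln N$, the target
\[
f(\cos\theta)=12\eps+2\eps\sum_{m=1}^N\frac{\sin(\pi m/2)}m\cos(2m\theta)
\]
has $\|f\|_\infty\le16\eps$, and every sequence of the form
\begin{equation}\label{eq:class}
\w_t=-\sum_{j<t}\big(h_{tj}\nabla\ell(\w_j)+\tilde h_{tj}\xib_j\big),\qquad|h_{tj}|,|\tilde h_{tj}|\le H,
\end{equation}
satisfies $\|\xib_t\|_\infty>\frac12\|f\|_\infty$ for all $t\le T$.
The real coefficients may depend on $d$ and $f$.
\end{theorem}

\begin{theorem}\label{thm:large}
Consider FPI, or GD with $\eta=1$. For every $T\ge1$ and $r\in(0,1)$, and all sufficiently large even $d$, there is a target with $\|f\|_\infty\le r$ and $\|\xib_t\|_\infty\ge1-r$ for all $1\le t\le T$.
\end{theorem}

A different construction shows that the square loss itself loses its good shape.

\begin{theorem}\label{thm:barrier}
For every integer $\Omega\ge1$ there is $C>0$ such that, for all sufficiently large even $d$, each of the following holds for some target with $\|f\|_\infty\le C/\sqrt{\ln d}$ and maximal solution $\w^*$:
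(i) $\ell(s\w^*)>2\ell(\bm0)$ for some $s\in(0,1)$;
(ii) $\nabla^2\ell(\w^*)$ has an eigenvalue at least $\Omega^2$ on the symmetric sequences.
\end{theorem}

\noindent\textbf{Remarks}.
GD, NAG and FPI with degree-independent hyperparameters have the form~\eqref{eq:class}, as do adaptive rules with bounded coefficients.
Given $C$ and $\vartheta<1$, choose $T$ with $C\vartheta^T\le1/2$.
Theorem~\ref{thm:sharp} shows that the bound $\|\xib_t\|_\infty\le C\vartheta^t\|f\|_\infty$ fails for a target of norm $\bigO(1/\log d)$.
Hence the order in Theorems~\ref{thm:nag} and~\ref{thm:gd} cannot be improved.
Theorem~\ref{thm:barrier} shows that the convexity theorem of~\cite{WDL22} has no extension to constant norm.
The degrees in these constructions are exponentially large in the inverse norm, which is consistent with the failures not having appeared in experiments.

\section{Conclusion and future work}
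We analyzed phase factor finding as the training of a deep linear ResNet.
From the standard initial guess, GD, NAG and FPI reduce the uniform error at a degree-independent linear rate for all targets up to a sup norm of order $1/\log d$, and this order is the largest possible.

Two questions are not settled here.
Our lower bounds concern finitely many iterations, so they do not exclude convergence at constant norm after a number of steps that grows with $d$.
In addition, the threshold for convexity is only located between the orders $1/\log d$ and $1/\sqrt{\log d}$.

\appendix
\section{Convergence below the threshold}
\subsection{Proof of Lemma~\ref{lem:dyn}}
\begin{proof}
Substitute $\M_t=\xib_{t+1}-\xib_t-\psib_t$ and $\nabla\ell(\w_t)=\xib_t+\iotab_t$, and the same identities at time $t-1$, into~\eqref{eq:nag}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}
\begin{proof}
Let $\tau_1,\dots,\tau_k$ be independent and uniform on $[0,1)$, and put
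\[
\varpi(n_1,\dots,n_k)=\Pr(n_1+\tau_1<\dots<n_k+\tau_k).
\]
This weight vanishes unless the tuple is nondecreasing, in which case it is the reciprocal of the product of the factorials of the multiplicities.
Expanding the exponentials in~\eqref{eq:model} therefore gives
\begin{equation}\label{eq:series}
\begin{split}
\langle\vb,F(\w)\rangle&=\sum_{k\text{ odd}}(-1)^{(k-1)/2}\Lambda_k(\vb;\w,\dots,\w),\\
\Lambda_k(\vb;\ub^1,\dots,\ub^k)&=\sum_{n_1,\dots,n_k}\varpi(n_1,\dots,n_k)\,v_{n_1-n_2+\dots+n_k}\prod_{j=1}^ku^j_{n_j}.
\end{split}
\end{equation}
The term $k=1$ is $\langle\vb,\w\rangle$.

\emph{A bound for $\Lambda_k$.}
Let $\kappa_j=4^{-j}\binom{2j}j$ be the Taylor coefficients of $(1-x)^{-1/2}$, and let $Q(s)=(\sum_{j=0}^{2d}\kappa_je^{-2ijs})^2$.
For even $n$ with $|n|\le4d$, the integral $\int Q(s)e^{ins}ds$ equals $\mathbf 1_{n\ge0}$.
With $e^{-2is}Q(s)$ in place of $Q(s)$, it equals $\mathbf 1_{n>0}$.
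Since $\kappa_j^2\le1/(\pi j)$ for $j\geq1$, both kernels have $L^1$ norm $\sum_j\kappa_j^2\le\lambda$.

For fixed distinct $\tau_j$, the event defining $\varpi$ consists of $k-1$ constraints, each of the form $n_{j+1}\ge n_j$ or $n_{j+1}>n_j$.
Suppose all $\ub^j$ are supported in $I_d$, except possibly one that is supported in $I_{3d}$.
Representing the $j$-th constraint by the appropriate kernel $Q_j$, we obtain, with $s_0=s_k=0$,
\[
\Lambda_k=\mathbb E_\tau\int\prod_{j=1}^{k-1}Q_j(s_j)\int\vb(-\theta)\prod_{j=1}^k\ub^j\big((-1)^{j-1}\theta+s_{j-1}-s_j\big)\,d\theta\,ds.
\]
H\"older's inequality in $\theta$ yields
\begin{equation}\label{eq:holder}
|\Lambda_k|\le\lambda^{k-1}\|\vb\|_{q_0}\prod_{j=1}^k\|\ub^j\|_{q_j}\qquad\text{whenever }\sum_{j=0}^k\frac1{q_j}=1.
\end{equation}
Here the sequences may be complex, and $\vb$ may be the coefficient sequence of any function in $L^{q_0}$.
By duality, the first, second and fourth claims follow from the following sums over odd $k\ge3$, valid for $r\le1/5$:
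\[
\sum r^{k-1}\le\tfrac{25}{24}r^2,\qquad\sum kr^{k-1}\le3.25r^2,\qquad\sum k(k-1)r^{k-2}\le7r.
\]

\emph{The transpose.}
The gradient is truncated to $I_d$, and we must check that this costs no further logarithm.
The de la Vall\'ee Poussin kernel
\[
\bm V(\theta)=\frac1{d+1}\sum_{n\in I_d}e^{in\theta}\sum_{n'\in I_{2d}}e^{in'\theta}
\]
is supported in $I_{3d}$, has coefficients $1$ on $I_d$, and satisfies $\|\bm V\|_1\le\sqrt2$ by Cauchy--Schwarz.
Fix $\theta_0$ and put $u_n=V_ne^{in\theta_0}$.
The value of $(\J^\top-\I)\vb$ at $\theta_0$ is a signed sum, over odd $k\ge3$ and slots $1\le j\le k$, of $\Lambda_k$ with $\ub\mathbf 1_{I_d}$ in slot $j$ and $\w$ in the other slots.

If $1<j<k$, the ordering already forces $n_j\in I_d$, so we may replace $\ub\mathbf 1_{I_d}$ by $\ub$.
By~\eqref{eq:holder}, the term is at most $\sqrt2r^{k-1}\|\vb\|_\infty$.
If $j=k$, we may replace $\ub\mathbf 1_{I_d}$ by $\ub-\ub\mathbf 1_{n>d}$.
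Convolution with a modulation of $Q$ gives $\|\ub\mathbf 1_{n>d}\|_1\le\sqrt2\lambda$.
For this piece the constraint between $n_{k-1}$ and $n_k$ holds automatically, so only $k-2$ kernels are needed.
Hence the slot $j=k$ contributes at most $2\sqrt2r^{k-1}\|\vb\|_\infty$, and so does $j=1$.
Finally, $\sqrt2\sum(k+2)r^{k-1}\le7.5r^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
All norms are sup norms.
Put $\delta=1/(120\chi^2)$ and $\zeta=\max\{\|\xib_t\|,\|\xib_{t-1}\|\}\le4\chi^2\|f\|$.
By Lemma~\ref{lem:key}, on the ball of radius $R$ the map $F-\mathrm{id}$ is $\delta$-Lipschitz and $\|\J^\top-\I\|\le\delta$.
Consequently,
\[
\|\M_{t-1}\|\le\frac{2\zeta}{1-\delta}\le2.1\zeta,\qquad
\|\M_t\|\le2.1\zeta+3(1+\delta)\zeta\le5.2\zeta.
\]
Also $\|\w_t\|\le\|F(\w_t)\|/(1-\delta)\le5.1\chi^2\|f\|$, so $\|\w_{t+1}\|\le26\chi^2\|f\|\le R$.
The Lipschitz bound now applies to $\psib_t$ as well, and $\|\varphib_t\|\le(5.2+2.1+3)\delta\zeta\le11\delta\zeta$.
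\end{proof}

\subsection{Proof of Theorem~\ref{thm:nag}}
\begin{proof}
Hypotheses (i) and (ii) of Lemma~\ref{lem:step} hold at time $0$.
Suppose they hold up to time $t$. The lemma gives (ii) at time $t+1$.

Let $p_{-1}=0$, $p_0=1$ and $p_{s+1}=(1-\eta)((1+\beta)p_s-\beta p_{s-1})$.
Then $|p_s|\le(s+1)\rho^s$, so $\sum_s|p_s|\vartheta^{-s}\le(1-\rho/\vartheta)^{-2}=\chi^2$.
Lemma~\ref{lem:dyn} and $\xib_{-1}=\xib_0$ give
\[
\xib_{t+1}=\big(p_{t+1}-\beta(1-\eta)p_t\big)\xib_0+\sum_{s=0}^tp_{t-s}\varphib_s.
\]
Since $\beta(1-\eta)\le\rho^2\le\vartheta$, the first term has norm at most $2\chi^2\vartheta^{t+1}\|f\|_\infty$.
Lemma~\ref{lem:step} gives $\|\varphib_s\|_\infty\le\frac{11}{30}\vartheta^{s-1}\|f\|_\infty$.
As $\vartheta\ge1/2$, the sum has norm at most $\frac{44}{30}\chi^2\vartheta^{t+1}\|f\|_\infty$.
This proves (i) at time $t+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gd}}
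\begin{proof}
On $\mathcal D$, Lemma~\ref{lem:key} gives $\lambda\|F(\w)-\w\|_\infty\le1/120$ and $\|\J-\I\|\le0.13$ in $L^2$ and $L^\infty$.
It also gives $\|\J^\top-\I\|\le0.3$ in $L^\infty$.
In particular $\lambda\|F(\w)-\y\|_\infty\le3/8$.
For $\|\ub\|_2=1$, the quantity
\[
\nabla^2\ell[\ub,\ub]=\|\J\ub\|_2^2+\langle F(\w)-\y,D^2F[\ub,\ub]\rangle
\]
therefore lies between $0.87^2-0.525>1/5$ and $1.13^2+0.525<2$.

The FPI map $\w\mapsto\y-(F(\w)-\w)$ sends $\mathcal D$ into itself and is a contraction.
Its unique fixed point $\w^*$ is maximal by Lemma~\ref{lem:dict}.
Write $\bar\J$ for an average of $\J$ over a segment in $\mathcal D$.
For FPI we have $\xib_{t+1}=(\I-\bar\J)\xib_t$, which gives the rate $0.13<1/7$.

For GD, both $\I-\J^\top\bar\J$ and $\I-\bar\J\J^\top$ have $L^\infty$ norm at most $0.13+0.3+0.039<1/2$.
The first maps $\w_t-\w^*$ to $\w_{t+1}-\w^*$.
Since $\w_1=\y$ and $\lambda\|\y-\w^*\|_\infty\le1/120$, induction gives $\lambda\|\w_t\|_\infty\le1/6+2/120<1/5$ and $\w_t\to\w^*$.
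The second maps $\xib_t$ to $\xib_{t+1}$.
\end{proof}

\section{Failure above the threshold}
We build the symmetric product from the center outward.
Adding the angle $w_m$ at the positions $\pm m$ replaces $\U$ by $e^{w_m\Pb_{-2m}}\U e^{w_m\Pb_{2m}}$.
For $|z|=1$, this acts on the first row $(a,b)\in\mathbb C\times\reals$ as the rotation $\exp(w_m\mathcal G_m)$, where
\[
\mathcal G_m(a,b)=\big(-2z^{-m}b,\ 2\re(z^ma)\big).
\]
For a block of consecutive positive indices, put $z=e^{i\phi}$ and
\[
h=\sum_mw_mz^m,\qquad\omega=2\sum_{m<m'}w_mw_{m'}\sin((m'-m)\phi).
\]
Multiplying out the exponentials shows that, up to terms of degree at least three in its angles, the block acts by
\begin{equation}\label{eq:block}
\begin{split}
a&\mapsto a-2\bar hb+(i\omega-|h|^2)a-\bar h^2\bar a,\\
b&\mapsto b+2\re(ha)-2|h|^2b.
\end{split}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:limit}}
\begin{proof}
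Let $\w=[\alpha,\mu]$ and $\vb=[\gamma,\nu]$. Both are bounded in $\|\cdot\|_A$.
We use two elementary facts.
\begin{itemize}
\item[(a)] For fixed $C$ and any $L>0$, the entries with $L\le|m|\le CL$ have total modulus $\bigO(\eps)$.
\item[(b)] For $L\geq1$, the sequence $\eps\mu(\eps\ln m)/m$, restricted to an interval in $[L,N]$ and extended by zero, has total variation $\bigO(\eps/L)$. The same holds for $\nu$.
\end{itemize}

\emph{Step 1: the sup norm.}
For $\phi\in[0,\pi]$ and $\psi=\phi-\pi/2$, summation by parts and (b) give
\[
\vb=\gamma+\re\sum_{m=1}^N\frac{\eps\nu(\eps\ln m)}me^{im\psi}+\bigO(\eps).
\]
The terms with $m>1/|\psi|$ contribute $\bigO(\eps)$ by (b).
In the other terms, replacing $e^{im\psi}$ by $1$ costs $\bigO(\eps)$.
Thus $\|\vb\|_\infty\le\max|e|+\bigO(\eps)$.
The same computation at $\psi=0$, with the weights $(1-m/L)_+$ and $L=\lceil\exp(x/\eps)\rceil$, shows that the Fej\'er mean is $e(x)+\bigO(\eps)$.
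Fej\'er means are bounded by the sup norm, so the last sentence of the lemma follows.

\emph{Step 2: blocks.}
Fix a small $\tau$ with $K/\tau$ an integer. Put $x_j=j\tau$ and $L_j=\exp(x_j/\eps)$.
Block $j\geq1$ consists of the integers in $[L_{j-1},L_j)$, with $N$ added to the last block.
We let $N\to\infty$ first and $\tau\to0$ afterwards. Constants in $\bigO(\tau)$ and $\bigO(\tau^2)$ do not depend on $\tau$.

Let $E_j\mu$ be the sum of $[0,\mu]_mz^m$ over block $j$, and let $h_j=E_j\mu$.
Then $\|h_j\|_A=\bigO(\tau)$, and $h_j(i)=\frac12\int_{x_{j-1}}^{x_j}\mu+\bigO(\eps)$ by (b).
If $p$ is a Laurent polynomial with real coefficients, bounded $\|p\|_A$ and degree $\bigO(L_{j-1})$, then
\begin{equation}\label{eq:freeze}
\|p\,E_j\mu-E_j(p(i)\mu)\|_A=\bigO(\eps).
\end{equation}
Indeed, for $p=z^k$ the left side is at most $|k|$ times the total variation in (b), and both terms are real-linear in $p$.

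\emph{Step 3: proof of~\eqref{eq:limF}.}
Let $\w^j$ and $\vb^j$ retain the center and the first $j$ blocks on both sides, and let $(a_j,b_j)$ be the first row of $\U(\w^j)$.
These polynomials are bounded in $\|\cdot\|_A$ and have degree at most $2L_j$.
By~\eqref{eq:block}, in $\|\cdot\|_A$,
\[
a_j=a_{j-1}-2\bar h_jb_{j-1}+\bigO(\tau^2),\qquad b_j=b_{j-1}+2\re(h_ja_{j-1})+\bigO(\tau^2).
\]
At $z=i$ this is an Euler scheme for~\eqref{eq:ode}, so $(a_j(i),b_j(i))=(a(x_j),b(x_j))+\bigO(\tau)+o(1)$.
By~\eqref{eq:freeze}, $h_ja_{j-1}=E_j(\mu a)+\bigO(\tau^2)+o(1)$.
Summing over the $K/\tau$ blocks proves~\eqref{eq:limF}.

\emph{Step 4: the outer blocks do not affect the gradient.}
We claim that $\J(\w)^\top\vb$ and $\J(\w^j)^\top\vb^j$ differ by $o(1)$ in $\|\cdot\|_A$ on the indices $|m|<L_j$.
For the last block they coincide everywhere.
Otherwise, expand both by~\eqref{eq:series}.
By Lemma~\ref{lem:entire}, it suffices to treat a fixed order $k$.
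Each monomial has $k$ input indices, one from $\vb$ and $k-1$ from $\w$, and its output index is a signed sum of them.
In the difference, the input $n$ of largest modulus satisfies $|n|\ge L_j$, while the output has modulus less than $L_j$.
Hence either $|n|\le2L_j$, or another input has modulus in $[|n|/(2k),|n|]$.
By (a), these monomials have total modulus $\bigO_k(\eps)$.
The case $j=0$ gives the central entry $\gamma\cos\alpha+o(1)$.

\emph{Step 5: proof of~\eqref{eq:limJ}.}
For $m$ in block $j$, the $m$-th entry of $\J(\w^j)^\top\vb^j$ is half the derivative of $\langle\vb^j,b_j\rangle$ with respect to the common angle at $\pm m$.
By~\eqref{eq:block}, it is the coefficient of $z^m$ in
\begin{equation}\label{eq:grad}
\vb^j\bar a_{j-1}-2h_jb_{j-1}\vb^j,
\end{equation}
plus the contribution of the terms of degree $l\ge3$ in the block.
In such a term, the differentiated index is determined by all the other indices.
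Their contribution, summed in modulus over $m$, is thus at most $\sum_{l\ge3}lC^l\tau^{l-1}=\bigO(\tau^2)$.

Write $\vb^j=\vb^{j-1}+E_j\nu+\overline{E_j\nu}$.
By (a), deleting the inputs with $|m|\ge L_{j-1}/4$ changes $a_{j-1}$ and $\vb^{j-1}$ by $\bigO(\eps)$.
After this deletion, $(\vb^{j-1}+\overline{E_j\nu})\bar a_{j-1}$ has no coefficient in block $j$.
In the second term of~\eqref{eq:grad}, replacing $\vb^j$ by $\vb^{j-1}$ costs $\bigO(\tau^2)$, and the value of $\vb^{j-1}$ at $z=i$ is $e(x_{j-1})+o(1)$.
By~\eqref{eq:freeze}, the restriction of~\eqref{eq:grad} to block $j$ is therefore $E_j(\nu\bar a-2\mu be)+\bigO(\tau^2)+o(1)$.
Summing over $j$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
The target is $[12\eps,i]$.
The classical bound $|\sum_{m\le N}\sin(mx)/m|\le2$ gives $\|f\|_\infty\le16\eps$.
It suffices to treat $t=T$, because~\eqref{eq:class} allows an iterate to be repeated.

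\emph{Step 1: the limiting iteration.}
Fix the coefficients and a target $[\alpha,\nu]$, and put $b^*(x)=\alpha+\re\int_0^x\nu$.
Lemmas~\ref{lem:limit} and~\ref{lem:entire} show by induction that $\w_t=[\alpha_t,\mu_t]+o(1)$.
Here $(\alpha_t,\mu_t)$ follows~\eqref{eq:class} with residual and gradient
\begin{equation}\label{eq:limit}
\begin{split}
&[\sin\alpha_t-\alpha,\ \ \mu_ta_t-\nu],\\
&[(\sin\alpha_t-\alpha)\cos\alpha_t,\ \ (\mu_ta_t-\nu)\bar a_t-2\mu_tb_t(b_t-b^*)],
\end{split}
\end{equation}
where $(a_t,b_t)$ now denotes the solution of~\eqref{eq:ode} for $(\alpha_t,\mu_t)$.
The function $e$ associated with the residual is $b_t-b^*$.
For $\nu=i$, this iteration is defined on $x\in[0,\infty)$, does not depend on $K$, and is smooth in $\alpha$.

\emph{Step 2: linearization.}
At $\alpha=0$ we have $\alpha_t=0$, $(a_t,b_t)=(1,0)$ and $\mu_t=is_t$, where $s_t=-\sum_{j<t}(h_{tj}+\tilde h_{tj})(s_j-1)$.
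Let a dot denote $\partial_\alpha$ at $0$, and let $\mathcal V$ denote integration from $0$ to $x$.
Then $\dot\alpha_t=s_t$.
Put $B_t=\dot b_t$ and $S_t=s_t+\mathcal V\re\dot\mu_t$.
Differentiating~\eqref{eq:ode} and~\eqref{eq:limit} gives $\dot a_t=is_t\mathcal VB_t$ and
\begin{equation}\label{eq:linear}
\begin{split}
B_t&=S_t-s_t^2\mathcal V^2B_t,\\
S_t&=-\sum_{j<t}\Big((h_{tj}+\tilde h_{tj})(B_j-1)+h_{tj}(s_j-1)s_j\mathcal V^2B_j\Big).
\end{split}
\end{equation}
In the Laplace variable $p$, the functions $B_t$ and $s_t\mathcal V^2B_t$ have the transforms
\[
\frac{p^2\hat S_t}{p^2+s_t^2}\qquad\text{and}\qquad\frac{s_t\hat S_t}{p^2+s_t^2}.
\]
By induction, each $\hat S_t$ is a strictly proper rational function with poles only on the imaginary axis and at most a simple pole at $0$.
If $s_T\ne0$, then $\hat B_T(p)\to0$ as $p\downarrow0$, so $B_T\ge1/4$ cannot hold on all of $[0,\infty)$.
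If $s_T=0$, then $B_T(0)=0$.
In both cases $B_T(x)<1/4$ for some $x>0$.
This condition is open in the coefficients, which range over a compact set.
Hence there is $K=K(T,H)$ such that $x$ can always be chosen in $(0,K]$.

\emph{Step 3: return to finite degree.}
Suppose that, along a sequence $N\to\infty$, some admissible coefficients achieve $\|\xib_T\|_\infty\le8\eps$.
Pass to a subsequence along which the coefficients converge, and choose $x$ for their limit.
Run the $N$-th array of coefficients on the target $[\alpha,i]$, and let $G_N(\alpha)$ be the Fej\'er mean of $\xib_T$ from Lemma~\ref{lem:limit}.

By Lemma~\ref{lem:entire}, the functions $G_N$ are entire, uniformly bounded on discs, and uniformly Lipschitz in the coefficients there.
For real $\alpha$ they converge to $b_T(x)-\alpha$.
By Vitali's theorem they converge locally uniformly, together with their derivatives.

The sequence $[0,i]$ is supported on odd $m$.
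By~\eqref{eq:series}, so are all iterates and residuals for $\alpha=0$.
A symmetric sequence with odd support vanishes at $z=i$, so $G_N(0)=0$ exactly.
Therefore
\[
\frac{G_N(12\eps)}{12\eps}\longrightarrow B_T(x)-1<-\frac34.
\]
For large $N$ this gives $\|\xib_T\|_\infty>9\eps$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:large}}
\begin{proof}
We take a target $[0,\nu]$ and regard $\nu$ as a control.
Fix $t\ge1$.
By~\eqref{eq:limit}, $\mu_j(x)$ is real-linear in $\nu(x)$, with coefficients that are smooth functions of $b^*(x)$ and of $(a_k(x),b_k(x))$ for $k<j$.
Thus $\bm q=(b^*,(a_1,b_1),\dots,(a_t,b_t))$ obeys
\[
\bm q'=(\re\nu)X(\bm q)+(\im\nu)Y(\bm q)
\]
for smooth vector fields $X,Y$ on $(-r/2,r/2)\times(S^2)^t$.
It starts at the point $\bm q_0$ where $b^*=0$ and every $(a_j,b_j)=(1,0)$.
We have $Y(\bm q_0)=0$. Let $\bm D$ be the linearization of $Y$ there.

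For both methods, $s_0=0$ and $s_j=1$ for $j\ge1$.
The linearized trajectory in the preceding proof starts at $X(\bm q_0)$, so it equals $e^{x\bm D}X(\bm q_0)$.
Its $b^*$-component is $1$.
Equation~\eqref{eq:linear} becomes $S_{j+1}=S_j-B_j+1$, which gives
\[
\hat B_t(p)=\frac{1-(1+p^2)^{-t}}p.
\]
Hence the minimal polynomial of $\bm D$ on the span of the vectors $\bm D^kX(\bm q_0)$ is divisible by $p(1+p^2)^t$.
This span is therefore the whole tangent space, of dimension $2t+1$.
Up to sign, these vectors are the brackets $[Y,[Y,\dots,X]]$ at $\bm q_0$.
By Lemma~\ref{lem:chow}, a neighborhood of $\bm q_0$ is reachable with $|b^*|<r/2$.

Call a concatenation of flows of $\pm X$ and $\pm Y$ a loop if it keeps $|b^*|<r/2$ and returns $b^*$ and the first $t-1$ spheres to their initial values.
A loop acts on the last sphere by a rotation that does not depend on the starting point on that sphere.
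Loops can be concatenated and reversed, so these rotations form a group.
The orbit of $(1,0)$ contains a cap around $(1,0)$.
It then contains a cap of the same radius around each of its points, so it is all of $S^2$.
In particular, some loop ends with $b_t=1$ and $b^*=0$.

Follow this loop by its reversal, which restores the states of all iterates, and concatenate the results for $t=1,\dots,T$.
Traversing each flow segment with a smooth speed that vanishes near its ends gives a smooth profile $\nu$ on some interval $[0,K]$.
By Lemma~\ref{lem:limit}, $\lim\|[0,\nu]\|_\infty\le r/2$ and $\liminf\|\xib_t\|_\infty\ge1$ for $1\le t\le T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:barrier}}
\begin{proof}
Let $W$ be the largest integer with $W(W+1)\le N$.
Let $g(x)=x(1-x)$ on $[0,1]$ and $g=0$ elsewhere, and put $\varrho_k=W^{-1}\sum_lg(l/W)g((l+k)/W)$.
Then $\varrho_0\to1/30$.
In this proof, set $\eps^2=4\pi\Omega/(\varrho_0\ln W)$.
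Define a symmetric sequence $\w$ whose positive part consists of $W$ pulses:
\[
w_{jW+k}=\frac\eps Wg(k/W)\cos(k\phi_j),\quad\phi_j=\frac\pi3+\frac jW,\quad1\le j\le W,\ 0\le k<W.
\]
All other entries at nonnegative indices are zero.
By symmetry it suffices to consider $\phi\in[0,\pi]$.
Put $u_j=W(\phi-\phi_j)$ and $D_j=1+|u_j|$, so that $\sum_jD_j^{-2}=\bigO(1)$.
Let $h_j$ and $\omega_j$ be the quantities in~\eqref{eq:block} for pulse $j$.

\emph{Step 1: one pulse.}
Summation by parts bounds $\sum w_mz^m$ over any subinterval of pulse $j$ by $\bigO(\eps/D_j)$.
This gives $|\omega_j|=\bigO(\eps^2/D_j)$.
Summing by parts twice gives $|h_j|=\bigO(\eps/D_j^2)$.
The term of degree $l\ge3$ in the action of the pulse is an ordered $l$-fold integral of the piecewise constant generator $w_m\mathcal G_m$.
Integrating out its first and last variables bounds it by $\bigO(\eps/D_j)^2\,\bigO(\eps)^{l-2}/(l-2)!$.
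Hence, for the angles $s\w$ with $s\in[0,1]$, the row $(a_j,b_j)$ after $j$ pulses satisfies
\[
a_j=e^{is^2\omega_j}a_{j-1}+\bigO(\eps/D_j^2),\qquad b_j=b_{j-1}+2s\re(h_ja_{j-1})+\bigO(\eps^2/D_j^2).
\]
Summing over $j$, we obtain, uniformly in $\phi$ and $s$,
\begin{equation}\label{eq:pulses}
F(s\w)=2s\re\sum_jh_j\exp\Big(is^2\sum_{l<j}\omega_l\Big)+\bigO(\eps^2)=\bigO(\eps).
\end{equation}
By Lemma~\ref{lem:dict}, $s\w$ is a maximal solution for the target $F(s\w)$ when $d$ is large.

\emph{Step 2: the accumulated phase.}
The autocorrelation of pulse $j$ at lag $k$ is $\frac{\eps^2}{2W}\varrho_k\cos(k\phi_j)+\bigO(\eps^2/W^2)$.
The first differences of $\varrho_k$ have total variation $\bigO(1/W)$, so two summations by parts give
\[
\sum_{k\ge1}\varrho_k\sin(k\psi)=\frac{\varrho_0}2\cot\frac\psi2+\bigO\Big(\frac1{W\sin^2(\psi/2)}\Big).
\]
Applying this with $\psi=\phi\pm\phi_j$ yields
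\[
\omega_j=\frac{\eps^2\varrho_0}{2u_j}+\bigO\Big(\frac{\eps^2}{u_j^2}+\frac{\eps^2}W\Big)\qquad\text{for }|u_j|\ge1.
\]
Discard the set $|\phi-\pi/3|\le1/\ln W$, whose measure tends to zero.
Pulses with $|u_j|>\ln W$ contribute $o(\eps)$ to~\eqref{eq:pulses}.
For each remaining pulse,
\[
\sum_{l<j}\omega_l=\frac{\eps^2\varrho_0}2\big(\ln W+\bigO(\ln\ln W)\big)=2\pi\Omega+o(1).
\]
Thus $F(s\w)=2s\re\big(e^{2\pi i\Omega s^2}\sum_jh_j\big)+o(\eps)$ in $L^2$.
Moreover, $\w=2\re\sum_jh_j$ and $\|\w\|_2^2=(1+o(1))\varrho_0\eps^2$.

\emph{Step 3: conclusion.}
Let $s_*=\sqrt{1-1/(2\Omega)}\ge1/\sqrt2$.
In $L^2$ we have $F(\w)=\w+o(\eps)$ and $F(s_*\w)=-s_*\w+o(\eps)$.
For the target $F(\w)$, the ratio $\ell(s_*\w)/\ell(\bm0)$ tends to $(1+s_*)^2>2$, which proves (i).
Since $1-s_*\le1/(2\Omega)$, there is $s\in[s_*,1]$ with $\|\J(s\w)\w\|_2\ge\Omega\|\w\|_2$.
For the target $F(s\w)$, the Hessian at $s\w$ is $\J^\top\J$, which proves (ii).
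\end{proof}

\section{Supporting Lemmas}
The first lemma is standard~\cite{AMT24,ALMTW24}. We include the proof to fix conventions.

\begin{lemma}\label{lem:dict}
The map $F$ commutes with the reflection $n\mapsto-n$.
For symmetric $\w$, the entry $b(\theta)$ is real and equals $f_{\w}(\cos\theta)$.
If moreover all $|w_n|<\pi/2$ and $\|F(s\w)\|_\infty<1$ for $s\in[0,1]$, then $\w$ is a maximal solution for the target $F(\w)$.
\end{lemma}
\begin{proof}
The map $\U\mapsto\sigma_z\U^\top\sigma_z$ reverses products, sends $\Pb_n$ to $\Pb_{-n}$, and replaces $b(\theta)$ by $\overline{b(\theta)}=b(-\theta)$.
This proves the first claim and the reality of $b$.

Conjugating the QSP product by the Hadamard matrix exchanges $\sigma_x$ and $\sigma_z$, and $f_{\w}$ becomes the imaginary part of the $(1,2)$ entry.
The conjugated product equals $e^{id\theta\sigma_z/2}\bm S^{-1}\U(\w)\bm Se^{id\theta\sigma_z/2}$ with $\bm S=\mathrm{diag}(1,i)$.
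Its $(1,2)$ entry is $ib$.

Along the segment $s\w$, we have $|a|^2=1-b^2>0$ on the circle.
By the argument principle, the number of zeros of $a$ in the disc is the same as at $s=0$, where $a=1$.
\end{proof}

\begin{lemma}\label{lem:entire}
For complex sequences, the contributions of $\Lambda_k$ to $F(\w)$ and to $\J(\w)^\top\vb$ have $\|\cdot\|_A$ norms at most $\|\w\|_A^k/k!$ and $k\|\vb\|_A\|\w\|_A^{k-1}/(k-1)!$, respectively.
Hence both maps are entire, and are bounded and Lipschitz on $\|\cdot\|_A$-bounded sets, uniformly in $d$.
\end{lemma}
\begin{proof}
We have $\sum\varpi(n_1,\dots,n_k)\prod_j|w_{n_j}|=\|\w\|_A^k/k!$.
For the transpose, the index in the differentiated slot is determined by the other indices and the index of $\vb$, and deleting it can only increase $\varpi$.
There are $k$ slots.
The Lipschitz bounds follow from Cauchy's estimates.
\end{proof}

\begin{lemma}[Chow--Rashevskii, see Chapter~5 of~\cite{AS04}]\label{lem:chow}
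Let $X,Y$ be smooth vector fields on a manifold.
Suppose that they and their iterated Lie brackets span the tangent space at $\bm q_0$.
Then the points reachable from $\bm q_0$ by finite concatenations of flows of $\pm X$ and $\pm Y$ contain a neighborhood of $\bm q_0$.
\end{lemma}

\end{document}
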